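# On the Computational Complexity of Maximum Rank Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees noisy comparisons between items with features in $\mathbb R^d$ and seeks the linear score whose order agrees with them best. We show that, given one comparison of each pair among $n$ items, this problem can be solved to within $O(d\log^2 n/\sqrt n)$ in polynomial time. The feature distribution is arbitrary. We assume only that, for some linear score, the better item is never more likely to lose than to win. If halfspaces with Massart noise are hard to learn, no efficient algorithm improves the exponent $1/2$, and none succeeds at all when each item is compared only once. We also give a polynomial-time algorithm for Han's generalized regression model, with no condition on the features or on the monotone link.

## 1. Introduction

We study how to learn a ranking from noisy comparisons. Items with feature vectors are drawn from an unknown distribution, and the learner is told which item won in each of several pairs. Its goal is a linear score that orders a new pair in agreement with the outcome as often as possible. Maximizing this agreement on the sample gives the *maximum rank correlation* estimator of Han [1], which is also empirical risk minimization for pairwise ranking [4]. For binary responses, it maximizes the area under the ROC curve.

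The criterion is attractive because it needs almost no model. It targets the right order whenever the better item is at least as likely to win as to lose. Its drawback is computation. The objective is piecewise constant, and on worst-case comparisons it contains minimum feedback arc set. To our knowledge, it has remained open whether it can be optimized in time polynomial in the dimension and the inverse accuracy, under the assumptions that justify using it.

There is good reason to expect a negative answer. A linear ranking is a halfspace on differences of features, and the assumption above amounts to Massart noise with flip probabilities up to $1/2$. Learning halfspaces to optimal error under such noise is cryptographically hard [14]. However, that result concerns independent examples, whereas comparisons usually share items.

We show that sharing items removes the obstacle. A semidefinite program that never sees the features converts the outcomes into a weighted set of pairs, almost all of them correctly oriented. A linear program then fits the score. The same reduction makes every efficiently learnable class of rankings tolerant to this noise. We prove that its dependence on $n$ is essentially optimal among efficient algorithms. We then treat Han's original setting, where comparisons come from one noisy response per item. There the weak assumption is computationally insufficient, but Han's monotonicity assumption suffices.

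## 2. Related Work

The statistical theory of rank correlation is well developed. Han [1] proves consistency, Sherman [2] proves asymptotic normality, and Fan et al. [3] let the dimension grow. Clémençon et al. [4] bound the excess ranking risk. Papa et al. [5] obtain rates of order $\log n/n$ when all pairs are labeled, and Wang et al. [6] extend their analysis to rankings on general graphs. These results concern the exact optimizer. Shin and Todorov [7] compute it by mixed integer programming, without a polynomial time bound. Common convex surrogates can be inconsistent even for acyclic preferences [8].

Known efficient methods make further assumptions. Kadıoğlu et al. [9] analyze an outcome-weighted average of whitened feature differences, for Gaussian features and a link that depends on the score difference. Kalai [10] and Kalai and Sastry [11] learn monotone single-index models in time polynomial in the Lipschitz constant of the link and the norm of the parameter. Blum et al. [12] need no margin, but require a constant flip probability. Under Massart noise, efficient distribution-free learners guarantee an error close to the largest flip probability, which may be far from optimal [13, 16]. When flip probabilities can reach $1/2$, statistical query algorithms on independent examples have complexity $d^{\Omega(\log(1/\epsilon))}$ even for Gaussian features [15].

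Without features, Braverman and Mossel [17] sort with one comparison per pair when winning probabilities are bounded away from $1/2$. Hopkins et al. [18] use this to learn classifiers from comparison queries. In both works, the exponent of the running time grows as the gap to $1/2$ shrinks. Shah et al. [19] study estimation under stochastic transitivity. Approximation schemes for feedback arc set [20] are not polynomial in the inverse accuracy. Hazan et al. [21] efficiently predict comparisons nearly as well as the best order of a fixed set of items. Their predictor is not an order and does not extend to new items.

Our proofs borrow several ideas. The low complexity of order matrices also underlies [21]. Our semidefinite program is modeled on the Dantzig selector [22], and drawing a subsample small enough to be clean is due to Kearns and Li [23]. For Han's model, we combine calibration by boosting [10, 24] with Forster's transform [16, 25], and test an outcome-weighted average of the kind used in [9]. The lower bounds use nontransitive dice [29] and moment matching [30].

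## 3. Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$, and set $\operatorname{sign}(0)=0$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Also, $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$ and $\|A\|_1=\sum_{ij}|A_{ij}|$. The letter $C$ denotes absolute constants, and $n\ge3$ throughout. For running times, inputs are rational and time is measured in their bit length. No sample size depends on that length.

**Generative Model.** Features $X,X',X_1,X_2,\dots$ are i.i.d. from an arbitrary distribution. Comparing $x$ with $x'$ gives an outcome in $\{-1,0,1\}$ with mean $P(x,x')=-P(x',x)$, where $+1$ means that $x$ wins. The function $P$ is unknown. We distinguish three kinds of data.

- *Round robin.* The learner sees $X_1,\dots,X_n$ and one outcome $Y_{ij}$ for each $i<j$. Given the features, these outcomes are independent with means $P(X_i,X_j)$. We set $Y_{ji}=-Y_{ij}$ and $Y_{ii}=0$.
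- *Responses.* The learner sees $n$ i.i.d. pairs $(X_i,Z_i)$ with $Z_i\in\mathbb R$. Outcomes are $Y_{ij}=\operatorname{sign}(Z_i-Z_j)$, and $P$ is their conditional mean.
- *Disjoint pairs.* The learner sees $n$ i.i.d. triples $(X_i,X_i',Y_i)$ with $\mathbb E[Y_i\mid X_i,X_i']=P(X_i,X_i')$.

Each of the first two contains $\lfloor n/2\rfloor$ disjoint pairs. In none of them can a comparison be repeated to average out its noise.

**Transitivity.** Let $\mathcal H$ be a class of real-valued scores. We consider two assumptions on some $h^*\in\mathcal H$, the weak and strong forms of stochastic transitivity:

$$\text{(W)}\qquad P(x,x')>0\ \Longrightarrow\ h^*(x)>h^*(x'),$$

$$\text{(S)}\qquad h^*(x)\ge h^*(x')\ \Longrightarrow\ P(x,z)\ge P(x',z)\ \text{ for all } z.$$

Since $P(x',x')=0$, (S) implies (W). In Han's model, $Z=g(\beta^\top X,\xi)$, where $\xi$ is independent of $X$ and $g$ is nondecreasing in its first argument. This model satisfies (S) with $h^*(x)=\beta^\top x$, as do the Bradley–Terry and Thurstone models with linear scores.

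Let $v\ge1$ bound the VC dimension of the sets $\{(x,x'):h(x)>h(x')\}$, $h\in\mathcal H$. A *consistency oracle* takes a list of ordered pairs and returns an $h\in\mathcal H$ with $h(x)>h(x')$ on all of them, if one exists. For linear scores we may take $v=d$, and the oracle is a linear program.

**Objective.** The rank correlation of a score and its excess risk are

$$\tau(h)=\mathbb E\big[P(X,X')\operatorname{sign}(h(X)-h(X'))\big],\qquad \mathcal E(h)=\mathbb E|P(X,X')|-\tau(h).$$

We always have $\mathcal E\ge0$, and (W) gives $\mathcal E(h^*)=0$. Thus $\mathcal E(h)$ is the amount by which $h$ falls short of the maximum rank correlation.

Let $S^h_{ij}=\operatorname{sign}(h(X_i)-h(X_j))$. For a kernel $Q(x,x')\in[0,1]$ and a matrix $N\in[0,1]^{n\times n}$, define the *deficits*

$$D_Q(h)=\mathbb E\big[Q(X,X')\big(1-\operatorname{sign}(h(X)-h(X'))\big)\big],\qquad \hat D_N(h)=\frac1{n^2}\sum_{i,j}N_{ij}(1-S^h_{ij}).$$

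We use the same letter for a kernel and for its matrix of values on the sample. By antisymmetry,

$$\mathcal E(h)=2D_{P_+}(h),\qquad n^2\hat D_N(h)=\|N\|_1-\tfrac12\langle N-N^\top,S^h\rangle. \tag{1}$$

## 4. Technical Preliminary

We rely on three known results and one hardness assumption.

**Lemma 1** (Hoeffding [26]). *If $Y_i\in[-1,1]$ are independent and $t>0$, then $\Pr\big(\sum_i a_i(Y_i-\mathbb EY_i)>t\big)\le\exp(-t^2/(2\|a\|^2))$.*

The next lemma is a form of the relative deviation inequality of Vapnik and Chervonenkis.

**Lemma 2** ([27, Theorem 5.1]). *Let $\mu_r$ be the empirical measure of $r$ i.i.d. draws from $\mu$, and let $\mathcal A$ have VC dimension at most $v$. For $u>0$,*

$$\Pr\Big(\sup_{A\in\mathcal A}\big(\mu(A)-2\mu_r(A)\big)>u\Big)\le4(2r+1)^ve^{-ru/4}.$$

The third result puts a large part of any point set in approximate radial isotropic position.

**Lemma 3** (Forster decomposition [16]). *Given nonzero vectors $(z_i)_{i\in R}$ in $\mathbb R^K$, a polynomial-time algorithm finds a subspace $V$ of some dimension $k\ge1$ and a linear bijection $A:V\to\mathbb R^k$ with the following properties. The set $R'=\{i:z_i\in V\}$ has $|R'|\ge k|R|/K$. The vectors $e_i=Az_i/\|Az_i\|$ satisfy $\sum_{i\in R'}(\theta^\top e_i)^2\ge|R'|/(2k)$ for every unit vector $\theta$.*

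Call a labeled example $(U,L)\in\mathbb R^d\times\{\pm1\}$ *$a_0$-Massart* if, for some $\beta$, the function $a(u)=\mathbb E[L\mid U=u]$ satisfies $a(U)\operatorname{sign}(\beta^\top U)\ge a_0$ almost surely. Let OPT be the error of $\operatorname{sign}(\beta^\top u)$. General halfspaces reduce to this form by appending a constant coordinate.

**Hypothesis M.** *There are constants $a_0,\epsilon_0\in(0,1)$ for which no polynomial-time algorithm, on every $a_0$-Massart distribution, outputs with probability at least $1/2$ an efficiently computable classifier of error at most $\mathrm{OPT}+\epsilon_0$.*

Diakonikolas et al. [14] derive this from the subexponential hardness of Learning with Errors. Only Theorem 3 uses it.

## 5. Main Results

Our first theorem reduces ranking under (W) to ranking without noise.

**Theorem 1.** *Assume (W) and round robin data. There is a polynomial-time algorithm, making at most $n+1$ calls to a consistency oracle, that returns $\hat h\in\mathcal H$ such that, with probability at least $1-3/n$,*

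$$\mathcal E(\hat h)\le\frac{Cv\log^2n}{\sqrt n}.$$

For linear scores, $\tilde O(d^2/\epsilon^2)$ items therefore suffice for excess risk $\epsilon$. No margin, moment bound or lower bound on $|P|$ is needed. If $|P|\ge\lambda$ on the pairs that $h^*$ separates, the probability of drawing such a pair and misordering it is at most $\mathcal E(\hat h)/\lambda$. The cost is then polynomial in $1/\lambda$ as well.

When there are no features, the method is minimax optimal up to logarithms.

**Corollary 1.** *Consider a round robin on $n$ fixed items in which the positive entries of $P$ form an acyclic digraph. A polynomial-time algorithm finds a total order $\sigma$ with $\hat D_{P_+}(\sigma)=O(\log^2n\,\log\log n/\sqrt n)$, with probability at least $1-e^{-3n}$. Every algorithm has $\mathbb E\hat D_{P_+}(\sigma)=\Omega(1/\sqrt n)$ on some such instance.*

Under (S), items need not be shared. The next theorem covers Han's model for every feature distribution and every monotone link, continuous or not.

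**Theorem 2.** *Assume (S) with $h^*(x)=\beta^\top x$, and any of the three kinds of data. Given $\epsilon\in(0,1)$ and $n\ge\operatorname{poly}(d,1/\epsilon)$, a polynomial-time algorithm returns a linear score $\hat h$ with $\mathcal E(\hat h)\le\epsilon$, with probability at least $1-3/n$.*

The remaining cases are hard, and so is any polynomial improvement of the rate in Theorem 1.

**Theorem 3.** *Assume Hypothesis M. Consider polynomial-time algorithms that may output any efficiently computable score, and that must succeed with probability at least $2/3$ whenever (W) holds with a linear $h^*$.*

*(a) There is a constant $\epsilon>0$ such that no algorithm attains $\mathcal E\le\epsilon$ from $\operatorname{poly}(d)$ responses or disjoint pairs.*

*(b) There are no constants $c,\alpha>0$ for which an algorithm attains $\mathcal E\le c\,d^c\,n^{-1/2-\alpha}$ from round robin data, for all $n$ and $d$.*

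Part (b) is a purely computational limit. On round robin data, the exact maximizer has $\mathcal E=O(v\log n/n)$. This is the fast rate of [5], and Appendix C verifies it in our setting. Table 1 collects the results.

| | Disjoint pairs | Responses | Round robin |
|---|---|---|---|
| (S) | polynomial | polynomial | polynomial |
| (W) | hard | hard | polynomial, with optimal exponent $1/2$ in $n$ |

*Table 1. Complexity of maximizing rank correlation over linear scores to within $\epsilon$.*

## 6. Proof of Theorem 1

The algorithm first cleans the outcomes and then fits a score to the cleaned data. We analyze both steps conditionally on the features, and then pass to the population.

Individual entries of $P$ cannot be estimated, since each is observed once. However, $P$ can be estimated in spectral norm, and orders are insensitive to errors that are small in that norm. Let $\ell=\lceil\log_2n\rceil$.

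**Lemma 4.** *With probability at least $1-e^{-3n}$, we have $\|Y-P\|\le8\sqrt n$.*

**Lemma 5.** *Every score $h$ and every $n\times n$ matrix $E$ satisfy $|\langle E,S^h\rangle|\le n\ell\,\|E\|$.*

Both lemmas are proved in Appendix A. The cleaning step looks for the lightest weighted digraph that explains the outcomes up to spectral noise:

$$\text{minimize }\|N\|_1\quad\text{subject to}\quad N\in[0,1]^{n\times n},\quad N_{ii}=0,\quad \|N-N^\top-Y\|\le8\sqrt n. \tag{2}$$

This is a semidefinite program. Every matrix in the box that has zero diagonal and is within $1/n$ of $Y_+$ entrywise is feasible. The ellipsoid method therefore finds, in polynomial time, a feasible $N$ whose objective is within $1$ of the optimum.

Program (2) has no acyclicity constraint. Its solution is nevertheless nearly acyclic: the true order has almost the same *net* forward weight under $N$ as under $P_+$, and minimality leaves almost no weight for backward edges.

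**Lemma 6.** *Assume (W) and $\|Y-P\|\le8\sqrt n$. Then every score $h$ satisfies*

$$|\hat D_N(h)-\hat D_{P_+}(h)|\le16\ell/\sqrt n.$$

*Proof.* Since $P_+-P_+^\top=P$, the matrix $P_+$ is feasible in (2). Hence $\Delta=\|N\|_1-\|P_+\|_1\le1$. The matrix $E=N-N^\top-P$ has $\|E\|\le16\sqrt n$. By (1),

$$n^2\big(\hat D_N(h)-\hat D_{P_+}(h)\big)=\Delta-\tfrac12\langle E,S^h\rangle, \tag{3}$$

and Lemma 5 gives $\frac12|\langle E,S^h\rangle|\le8n^{3/2}\ell$.

At $h=h^*$, the left side of (3) is nonnegative, because $\hat D_{P_+}(h^*)=0$. So $\Delta\ge-8n^{3/2}\ell$. Both terms on the right of (3) are thus at most $8n^{3/2}\ell$ in absolute value, for every $h$. ∎

The raw outcomes may contradict $h^*$ on nearly half of the pairs, while $N$ does so only on normalized weight $O(\log n/\sqrt n)$. A small sample from $N$ is therefore likely to contain no error at all.

**Lemma 7.** *Let $0<\delta\le1/4$ and $N,Q\in[0,1]^{n\times n}$. Suppose that $|\hat D_N-\hat D_Q|\le\delta$ on $\mathcal H$ and that $\hat D_Q(h^*)=0$. Given $N$, $\delta$ and the features, an algorithm using $\operatorname{poly}(n,1/\delta)$ time and at most $n+1$ oracle calls finds $\hat h\in\mathcal H$ with*

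$$\hat D_Q(\hat h)\le Cv\delta\log(1/\delta),$$

*with probability at least $1-2^{-n}$.*

**Lemma 8.** *Fix a kernel $Q$ with values in $[0,1]$. With probability at least $1-1/n$, all $h\in\mathcal H$ satisfy $D_Q(h)\le8\hat D_Q(h)+Cv\log n/n$.*

Appendix B proves these two lemmas. To conclude, set $\delta=16\ell/\sqrt n$. If $\delta>1/4$, the theorem is trivial, since $\mathcal E\le2$. Otherwise, apply Lemmas 4, 6, 7 and 8 with $Q=P_+$. Outside an event of probability $e^{-3n}+2^{-n}+1/n\le3/n$,

$$\mathcal E(\hat h)=2D_{P_+}(\hat h)\le Cv\delta\log(1/\delta)+\frac{Cv\log n}n\le\frac{Cv\log^2n}{\sqrt n}.\qquad∎$$

## 7. Proof of Theorem 2

It is enough to treat disjoint pairs. We estimate the mean outcome of each item, turn these estimates into a matrix $N$, and reuse Lemmas 7 and 8.

Let $m(x)=\mathbb EP(x,X')$, $m_i=m(X_i)$ and $t_i=\beta^\top X_i$. By (S), $m(x)$ is a nondecreasing function of $\beta^\top x$. Given $X_1,\dots,X_n$, the outcomes $Y_i$ are independent with means $m_i$.

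Fix $\eta$ with $1/\eta$ a positive integer, and put

$$K=d+1,\qquad z_i=(X_i,1),\qquad \nu=\frac{\eta^3n}{3K},\qquad T=\frac{2K}{\eta^4}.$$

The algorithm maintains estimates $p_i\in\eta\mathbb Z\cap[-1,1]$, initially zero, for at most $T$ rounds. Each round builds a list of subsets of $[n]$, called *tests*. For each grid value $c$, start with $R=\{i:p_i=c\}$ and repeat the following steps while $|R|>\eta^2n$.

1. Apply Lemma 3 to $(z_i)_{i\in R}$, obtaining $k$, $R'$, $A$ and the vectors $e_i$. Put $\omega_i=1/\|Az_i\|$ for $i\in R'$.
2. Let $\omega^\circ$ be the $\lceil|R'|/(16k)\rceil$-th largest of the $\omega_i$, and let $F=\{i\in R':\omega_i\ge\omega^\circ\}$.
3. Add $F$ to the list. Also add the sets $\{i\in R':e_{ia}\ge e_{ja}\}$ for all coordinates $a\in[k]$ and all $j\in R'$. These include $R'$ itself.
4. Remove $F$ from $R$.

If some test $I$ has $|\sum_{i\in I}(Y_i-p_i)|>\eta|I|+2\nu$, choose one such test. Move each $p_i$, $i\in I$, by $\eta$ in the direction of the sign of this sum, clip to $[-1,1]$, and begin a new round. Otherwise, stop.

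**Lemma 9.** *Let $n\ge216K^3\eta^{-10}\log n$. With probability at least $1-1/n$, the algorithm stops in a round in which every test $I$, produced from a set $R'$, satisfies*

$$\Big|\sum_{i\in I}(m_i-p_i)\Big|\le2\eta|R'|. \tag{4}$$

Appendix D gives the proof, a potential argument. Condition (4) controls only signed errors. The next lemma uses monotonicity to control absolute errors, without a Lipschitz assumption.

**Lemma 10.** *If (4) holds for all tests produced from $R'$, then the corresponding set $F$ satisfies $\sum_{i\in F}|m_i-p_i|\le800\eta K^2|F|$.*

*Proof.* On $R'$, all $p_i$ equal one value $c$. Since $e_{ia}=-1+\int_{-1}^1\mathbf 1\{e_{ia}\ge u\}\,du$, condition (4) gives

$$\Big\|\sum_{i\in R'}(m_i-c)e_i\Big\|\le6\eta\sqrt k\,|R'|. \tag{5}$$

By monotonicity, there is a $b$ with $(m_i-c)(t_i-b)\ge0$ on $R'$. Since $t_i-b$ is linear in $z_i$, there is a $\theta\in\mathbb R^k$ with $t_i-b=\theta^\top Az_i$ on $R'$. If $\theta=0$, then $m_i$ is constant on $R'$, and the test $R'$ gives $|m_i-c|\le2\eta$.

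Otherwise, put

$$g_i=\frac{\theta^\top e_i}{\|\theta\|}=\frac{\omega_i(t_i-b)}{\|\theta\|},\qquad G=\Big\{i\in R':|g_i|\ge\frac1{2\sqrt k}\Big\}.$$

We have $|g_i|\le1$, and the mean of $g_i^2$ over $R'$ is at least $1/(2k)$. Hence $|G|\ge|R'|/(4k)$. Every product $(m_i-c)g_i$ is nonnegative, so (5) implies

$$\sum_{i\in G}|m_i-c|\le12\eta k|R'|. \tag{6}$$

By symmetry, assume that $g_i>0$ on at least half of $G$. Fewer than $|R'|/(16k)$ indices have $\omega_i>\omega^\circ$. So at least $|R'|/(16k)$ indices of $G$ have both $g_i>0$ and $\omega_i\le\omega^\circ$. By (6), one of them, say $j$, has $|m_j-c|\le192\eta k^2$.

Now let $i\in F$ have $m_i>m_j$. Then $t_i>t_j>b$ and $\omega_i\ge\omega_j$, so $g_i>g_j$ and $i\in G$. Using (6) and $|R'|\le16k|F|$, we get

$$\sum_{i\in F}(m_i-c)_+\le192\eta k^2|F|+12\eta k|R'|\le384\eta k^2|F|.$$

Finally, the test $F$ gives $|\sum_{i\in F}(m_i-c)|\le32\eta k|F|$. The claim follows from $|u|=2u_+-u$. ∎

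In the last round, the sets $F$ are disjoint. They miss at most $\eta^2n$ indices for each of the at most $3/\eta$ grid values. Hence

$$\frac1n\sum_i|m_i-p_i|\le800\eta K^2+6\eta\le806\eta K^2.$$

Define $N_{ij}=(p_i-p_j)_+/2$ and $Q(x,x')=(m(x)-m(x'))_+/2$. Then $\hat D_Q(h^*)=0$, and every score $h$ satisfies

$$|\hat D_N(h)-\hat D_Q(h)|\le\frac{2\|N-Q\|_1}{n^2}\le1612\eta K^2=:\delta.$$

Lemmas 7 and 8 now yield a linear score with $D_Q(\hat h)\le Cd\delta\log(1/\delta)+Cd\log n/n$, with probability at least $1-3/n$. One more lemma, proved in Appendix D, converts this deficit into excess risk.

**Lemma 11.** *Under (S), every score satisfies $\mathcal E(h)\le8\sqrt{D_Q(h)}$.*

Take $\eta$ to be a small enough constant multiple of $\epsilon^2/(d^3\log(2d/\epsilon))$. For every $n$ allowed by Lemma 9, we then have $D_Q(\hat h)\le\epsilon^2/64$, and so $\mathcal E(\hat h)\le\epsilon$. The required sample size is $\tilde O(d^{33}\epsilon^{-20})$. For the other two kinds of data there are only $\lfloor n/2\rfloor$ pairs; enlarging the constants in Lemmas 8 and 9 restores the failure probability $3/n$. ∎

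## 8. Proof of Theorem 3

Both parts embed an $a_0$-Massart distribution in a ranking problem. Each item is independently an *anchor*, with feature vector $0$, with probability $1/2$. Otherwise it is built from a fresh example $(U,L)$. A score is turned into a classifier by comparing a point with the anchor.

**Part (a).** An algorithm for disjoint pairs also works on responses, so we need only treat responses. Let $\xi$ take the values $1,2,-2$ with probabilities $1/4,\,7/20,\,2/5$. For an independent copy $\xi'$,

$$\mathbb E\operatorname{sign}\xi=\tfrac15,\qquad \Pr(\xi+\xi'>0)=\Pr(\xi+\xi'<0)=\tfrac9{25}.$$

Give anchors the response $0$. Give every other item the feature vector $U$ and the response $L\xi$, with a fresh $\xi$.

Two non-anchors tie in expectation whatever their labels: by symmetry if the labels agree, and by the second identity if they differ. Thus $P$ vanishes except for $P(u,0)=-P(0,u)=a(u)/5$, and (W) holds with $h^*(x)=\beta^\top x$. For a score $h$, let $f(u)=\operatorname{sign}(h(u)-h(0))$. Then

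$$\mathcal E(h)=\tfrac1{10}\,\mathbb E\big[|a(U)|-a(U)f(U)\big]\ge\tfrac{a_0}{10}\Pr\big(f(U)\ne\operatorname{sign}(\beta^\top U)\big).$$

Excess risk $a_0\epsilon_0/10$ would give classification error at most $\mathrm{OPT}+\epsilon_0$, contradicting Hypothesis M.

**Part (b).** We must now simulate about $n/2$ comparisons of each item from its single label. We do so by making the comparisons weak and matching moments.

**Lemma 12.** *For every integer $J\ge1$, there are $s_0>0$, numbers $\mu_0,\dots,\mu_J$, and distributions $\pi_a$ on $[s_0,1]$, $a\in[a_0,1]$, with the following property. For $j\le J$, the $j$-th moment of $\pi_a$ is $\mu_j$ if $j$ is even and $a\mu_j$ if $j$ is odd. Moreover, $\pi_1$ has finitely many atoms, with rational locations and weights.*

The construction is in Appendix E. Suppose that an algorithm attains the rate in (b). Let $J=\lceil4/\alpha\rceil$. Let $\lambda$ be the largest power of two not exceeding $n^{-(1+\alpha)/2}$, so that $n\lambda^2\le n^{-\alpha}\le1/2$ for large $n$.

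Give each non-anchor the feature vector $(U,W)\in\mathbb R^{d+1}$, where the tag $W$ is uniform on $[n^3]$, and a *strength* $s\in[-1,1]$. Given the strengths, all outcomes are independent signs. Their mean is $\lambda s$ when an item of strength $s$ meets an anchor, and zero otherwise. We compare two ways to assign strengths.

- *Simulated data.* Set $s=L\xi$ with a fresh $\xi\sim\pi_1$. These data can be generated from Massart examples.
- *Valid data.* Draw independent uniform variables $\zeta_w\in(0,1)$, $w\in[n^3]$. Let $s(u,w)$ be $\operatorname{sign}(\beta^\top u)$ times the $\zeta_w$-quantile of $\pi_{|a(u)|}$. For each fixed $(\zeta_w)$, this is a round robin instance that satisfies (W) with the score $\beta^\top u$.

The features have the same law in both cases, and the tags are distinct with probability at least $1-1/n$. Condition on features with distinct tags. In both cases the strengths are then independent, and by Lemma 12 their first $J$ moments agree.

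If there are $k$ anchors, the outcomes $y\in\{\pm1\}^k$ of one non-anchor against them have density

$$\mathbb E\prod_{j\le k}(1+\lambda sy_j)=\sum_{I\subseteq[k]}\lambda^{|I|}\,\mathbb E\big[s^{|I|}\big]\prod_{j\in I}y_j$$

with respect to the uniform measure. By Parseval's identity, the squared $L^2$ distance between the two densities is at most

$$4\sum_{j>J}\binom kj\lambda^{2j}\le8(n\lambda^2)^{J+1}\le8n^{-4}.$$

Their total variation distance is therefore at most $2n^{-2}$. Summing over items and allowing for repeated tags, the two datasets are within $3/n$ in total variation.

Let $\hat h$ be the output, and put $f(u,w)=\operatorname{sign}(\hat h(u,w)-\hat h(0))$. On every valid instance $|s|\ge s_0$, so

$$\mathcal E(\hat h)\ge\frac{\lambda s_0}2\Pr\big(f(U,W)\ne\operatorname{sign}(\beta^\top U)\big).$$

On valid data, therefore, with probability at least $2/3$,

$$\Pr\big(f(U,W)\ne\operatorname{sign}(\beta^\top U)\big)\le\frac{4c(d+1)^c}{s_0}\,n^{-\alpha/2}. \tag{7}$$

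Event (7) depends on $\hat h$ alone and not on $(\zeta_w)$. It thus has probability at least $2/3-3/n$ on simulated data.

Choose $n=\operatorname{poly}(d)$, with $n\ge27$, so that the right side of (7) is at most $\epsilon_0/10$. Draw one tag $w$ and output $f(\cdot,w)$. By Markov's inequality, its error is at most $\mathrm{OPT}+\epsilon_0$ with probability at least $\frac9{10}(\frac23-\frac3n)\ge\frac12$. This contradicts Hypothesis M. ∎

## 9. Conclusion

Rank correlation can be maximized to any inverse-polynomial accuracy in polynomial time, for every feature distribution. Strong transitivity suffices with any of the three kinds of data. Weak transitivity suffices when items are shared among comparisons with independent noise, and under Hypothesis M it does not suffice for the other two kinds. Thus the sharing of items, usually an inconvenience in the analysis, is what makes this problem tractable.

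The exponent of $n$ in Theorem 1 is optimal for efficient algorithms under the same hypothesis, but we do not know whether the factor $d$ is. The polynomial in Theorem 2 is large, and we have not tried to optimize it.

## Appendix A. Proofs of Lemmas 4 and 5

**Lemma 4.** Condition on the features. For unit vectors $u$ and $w$,

$$u^\top(Y-P)w=\sum_{i<j}(Y_{ij}-P_{ij})(u_iw_j-u_jw_i),\qquad \sum_{i<j}(u_iw_j-u_jw_i)^2=1-(u^\top w)^2\le1.$$

By Lemma 1, this bilinear form exceeds $4\sqrt n$ with probability at most $e^{-8n}$. The unit sphere has a $1/4$-net of size at most $9^n$, and the spectral norm is at most twice the maximum of the form over pairs of net points [31, Chapter 4]. The failure probability is at most $81^ne^{-8n}\le e^{-3n}$. ∎

**Lemma 5.** Number the distinct values of $h$ on the sample in increasing order, starting from zero. Give each item the $\ell$-bit code of its value. For a binary string $a$, let $B_a$ be the set of items whose code starts with $a$. Two different codes have exactly one first differing bit, so

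$$S^h=\sum_{|a|<\ell}\big(\mathbf 1_{B_{a1}}\mathbf 1_{B_{a0}}^\top-\mathbf 1_{B_{a0}}\mathbf 1_{B_{a1}}^\top\big).$$

The term for $a$ has inner product with $E$ at most $2\|E\|\sqrt{|B_{a0}||B_{a1}|}\le\|E\|\,|B_a|$ in absolute value. For each of the $\ell$ lengths of $a$, the sizes $|B_a|$ sum to $n$. ∎

## Appendix B. Proofs of Lemmas 7 and 8

**Lemma 7.** Obtain a default score by calling the oracle on the empty list. Let $s=\|N\|_1/n^2\le1$. If $s<4\delta$, every score has $\hat D_N\le8\delta$, and we return the default.

Otherwise, let $\mu=N/\|N\|_1$, a distribution on ordered pairs, and let $A_h=\{(i,j):h(X_i)\le h(X_j)\}$. Then

$$s\,\mu(A_h)\le\hat D_N(h)\le2s\,\mu(A_h).$$

A trial draws $r=\lfloor s/(4\delta)\rfloor\ge s/(8\delta)$ pairs from $\mu$ and passes them to the oracle. Since $\mu(A_{h^*})\le\delta/s$, with probability at least $3/4$ no drawn pair lies in $A_{h^*}$. The oracle then returns a score $h$ with $\mu_r(A_h)=0$.

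By Lemma 2, with probability at least $3/4$, every $h\in\mathcal H$ with $\mu_r(A_h)=0$ has $\mu(A_h)\le Cv\log(2r+1)/r$. As $2r+1\le1/\delta$, a trial yields $\hat D_N(h)\le Cv\delta\log(1/\delta)$ with probability at least $1/2$.

Run $n$ trials and keep the score with the smallest $\hat D_N$. Passing from $\hat D_N$ to $\hat D_Q$ adds at most $\delta$. ∎

**Lemma 8.** Put $r=\lfloor n/2\rfloor$. Consider the i.i.d. triples $(X_{2i-1},X_{2i},\zeta_i)$, $i\in[r]$, where the $\zeta_i$ are independent and uniform on $[0,1]$. Let $\mu$ be their law. The sets

$$A_h=\{(x,x',\zeta):\ \zeta\le Q(x,x'),\ h(x)\le h(x')\}$$

have VC dimension at most $v$. Integrating the tail bound of Lemma 2 gives

$$\mathbb E\exp\Big(\frac r8\sup_h\big(\mu(A_h)-2\mu_r(A_h)\big)\Big)\le5(2r+1)^v.$$

As in [4, 26], average $\mu_r(A_h)$ over the $\zeta_i$ and over all permutations of the items. The result is

$$\bar\mu(h)=\frac1{n(n-1)}\sum_{i\ne j}Q_{ij}\mathbf 1\{h(X_i)\le h(X_j)\}\le2\hat D_Q(h).$$

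By Jensen's inequality, the exponential bound also holds with $\bar\mu(h)$ in place of $\mu_r(A_h)$. By Markov's inequality, with probability at least $1-1/n$, all $h$ satisfy $\mu(A_h)\le2\bar\mu(h)+Cv\log n/n$. Finally, $D_Q(h)\le2\mu(A_h)$. ∎

## Appendix C. Corollary 1 and the Exact Maximizer

**Upper bound.** Let $h^*$ be a topological order of the digraph, and solve (2). By Lemmas 4 and 6, $\hat D_N(h^*)\le16\ell/\sqrt n$. For a total order, $\hat D_N$ is $2/n^2$ times the weight of the backward edges. Minimum weighted feedback arc set has a polynomial-time $O(\log n\log\log n)$-approximation [28]. Apply it to $N$, and use Lemma 6 once more.

**Lower bound.** Take $k=\lfloor n/2\rfloor$ anchors and $\lambda=1/(4\sqrt k)$. Give every other item $i$ an independent uniform sign $b_i$. Outcomes are signs, with mean $\lambda b_i$ when $i$ meets an anchor and mean zero otherwise. The digraph is acyclic.

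Flipping $b_i$ changes the law of the data by a Kullback–Leibler divergence of $k\lambda\log\frac{1+\lambda}{1-\lambda}\le3/16$. By Pinsker's inequality, any algorithm misorders item $i$ and a given anchor with probability at least $1/3$. The expected deficit is therefore at least $2\lambda k(n-k)/(3n^2)=\Omega(1/\sqrt n)$. ∎

**The exact maximizer.** Assume (W) and round robin data, and let $\tilde h$ maximize $\langle Y,S^h\rangle$ over $\mathcal H$. Given the features, there are at most $(n^2+1)^v$ matrices $S^h$. By Lemma 1, with probability at least $1-1/n$ they all satisfy $|\langle Y-P,S^h\rangle|\le Cn\sqrt{v\log n}$. Then

$$2n^2\hat D_{P_+}(\tilde h)=\langle P,S^{h^*}-S^{\tilde h}\rangle\le Cn\sqrt{v\log n}.$$

Lemma 8 gives $\mathcal E(\tilde h)\le Cv\log n/n$ with probability at least $1-2/n$.

## Appendix D. Proofs of Lemmas 9 and 11

**Lemma 9.** Condition on $X_1,\dots,X_n$. The list of tests in a round depends only on $p$. Steps 1–4 are executed at most $n$ times per round, so the list has at most $2Kn^2$ members.

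After $u$ updates, $p$ is determined by $u$ choices of a test and a sign. Hence at most $(4Kn^2)^T$ sets can ever appear as tests, and this family does not depend on the outcomes. By Lemma 1, all its members satisfy

$$\Big|\sum_{i\in I}(Y_i-m_i)\Big|\le\nu,$$

except with probability at most

$$2(4Kn^2)^T\exp\Big(-\frac{\eta^6n}{18K^2}\Big)\le\frac1n.$$

On this event, an update with sign $\sigma$ on a test $I$ has $\sigma\sum_{i\in I}(m_i-p_i)>\eta|I|+\nu$. It lowers $\sum_i(m_i-p_i)^2$ by at least

$$2\eta(\eta|I|+\nu)-\eta^2|I|\ge2\eta\nu,$$

and clipping cannot raise this sum. The sum starts at no more than $n$, so there are at most $n/(2\eta\nu)=3K/(2\eta^4)\le T-1$ updates.

The algorithm therefore reaches a round with no update. In that round, every test satisfies $|\sum_{i\in I}(m_i-p_i)|\le\eta|I|+3\nu$. Since $I\subseteq R'$ and $|R'|\ge\eta^2n/K=3\nu/\eta$, this implies (4). ∎

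**Lemma 11.** Fix $\gamma>0$ and $x$, and let

$$B=\{x':P(x,x')>0,\ m(x')\ge m(x)-\gamma\}.$$

For $x_0\in B$, let $B(x_0)=\{x'\in B:h^*(x')\ge h^*(x_0)\}$. By (W), $P(x_0,x')\le0$ on $B(x_0)$, and $h^*(x)>h^*(x_0)$. By (S), $P(x,\cdot)-P(x_0,\cdot)\ge0$ everywhere. Hence

$$\mathbb E\big[P(x,X')\mathbf 1\{X'\in B(x_0)\}\big]\le\mathbb E\big[P(x,X')-P(x_0,X')\big]=m(x)-m(x_0)\le\gamma.$$

Take $x_0$ to minimize $h^*$ on $B$ or, if there is no minimizer, pass to the limit along a minimizing sequence. This gives $\mathbb E[P(x,X')\mathbf 1\{X'\in B\}]\le\gamma$.

If $P(x,x')>0$ and $x'\notin B$, then $m(x)-m(x')>\gamma$, so $P(x,x')\le1\le2Q(x,x')/\gamma$. Therefore

$$D_{P_+}(h)\le2\gamma+2D_Q(h)/\gamma.$$

Optimizing over $\gamma$ and using (1) proves the lemma. ∎

## Appendix E. Proof of Lemma 12

For an integer $q\ge2$, let $\Gamma$ be the matrix with entries $\Gamma_{ji}=q^{-(i-j)^2}$, $0\le i,j\le J$. Let $r(a)$ be the vector whose $j$-th entry is $1$ for even $j$ and $a$ for odd $j$.

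As $q\to\infty$, $\Gamma$ tends to the identity, while every entry of $r(a)$ lies in $[a_0,1]$. We can thus fix $q$ so that $w(a)=\Gamma^{-1}r(a)$ has positive entries for all $a\in[a_0,1]$.

Let $\pi_a$ put mass $w_i(a)q^{-i^2}$ at the point $q^{2(i-J)}$, for $0\le i\le J$. Its $j$-th moment is

$$q^{-2Jj}\sum_iw_i(a)\,q^{2ij-i^2}=q^{j^2-2Jj}\sum_i\Gamma_{ji}w_i(a)=q^{j^2-2Jj}\,r_j(a).$$

The case $j=0$ shows that $\pi_a$ is a probability distribution, and all its atoms and weights are rational when $a=1$. The lemma holds with $\mu_j=q^{j^2-2Jj}$ and $s_0=q^{-2J}$. ∎
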